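# Minimizing the maximum conductance with a nearly exact budget and no extra clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partitions of a graph into at most $K$ disjoint clusters, each of volume at most $B$, that minimize the largest conductance of a cluster. Khandekar, Kortsarz and Mirrokni gave an $O(\log^4 n\log\log n)$-approximation that exceeds both $B$ and $K$ by constant factors.

For polynomially bounded integer weights and any $\epsilon\in(0,1/2]$, we give a randomized algorithm that uses at most $K$ clusters, each of volume at most $(1+\epsilon)B$. Its ratio is $O(\sqrt{\log n\log k}\,\log^2(1/\epsilon))$, where $k=\mathrm{vol}(V)/B$, and its running time is $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$. In particular, a violation of $1+o(1)$ is attainable in polynomial time. With no violation, even a polynomial ratio is NP-hard.

For min-max $k$-partitioning and fixed $\epsilon$, the algorithm keeps the $O(\sqrt{\log n\log k})$ ratio of Bansal et al. and lowers their size violation from $2+\epsilon$ to $1+\epsilon$.

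## 1 Introduction

Clustering under a volume budget models the placement of a large graph on several machines. Two resources are then limited:

– The memory of a machine bounds the volume of the cluster stored on it.

– The number of machines bounds the number of clusters.

The conductance of a cluster measures its communication relative to its load, and we want it to be small on every machine.

**Loose constraints.** The main theorem of Khandekar, Kortsarz and Mirrokni [14] gives a polylogarithmic ratio, but needs a constant factor more of both resources. The semidefinite approach to min-max partitioning [3] has a much better ratio, but doubles the size of the parts.

**Nearly exact constraints.** The known way to bring the violation below 2 is to replace the graph by a single tree that represents all its cuts [19]. In the worst case such a tree loses a factor $\Omega(\log n)$ [12].

We show that the advantages of the two approaches can be combined. The count can be respected exactly, and the volume up to a factor $1+\epsilon$, at a cost of only $O(\log^2(1/\epsilon))$ over the semidefinite ratio.

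### 1.1 Problem Formulation

Let $G=(V,E)$ be an undirected graph on $n$ vertices. It has non-negative integer edge weights $w$ and positive integer vertex *volumes* $\mu$. As in [14], all weights are polynomially bounded in $n$. Functions on vertices are extended to sets by summation.

Write $w(X,Y)$ for the weight of the edges between disjoint sets $X$ and $Y$, and put
$$\partial(S)=w(S,V\setminus S),\qquad \partial_A(S)=w(A\cap S,A\setminus S),\qquad \phi(S)=\partial(S)/\mu(S).$$
We call $\partial(S)$ the *boundary* of $S$. Each cut function $f\in\{\partial,\partial_A\}$ is submodular. It is also *posimodular*, meaning that $f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y)$.

The input includes a volume budget $B$ and a count budget $K$, and we assume $k:=\mu(V)/B\ge2$. Let OPT be the minimum of $\max_i\phi(S_i)$ over partitions of $V$ into at most $K$ clusters of volume at most $B$. We assume that such a partition exists.

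The problem MaxNonoverlapBound of [14] is the case where $\mu$ is the weighted degree and $k>12$. Vertices of degree zero can be ignored. There $\phi(S)$ is the conductance of every set of volume at most $2B$. Taking $K=n$ gives MaxNonoverlapUnbound.

### 1.2 Related work

**Partitioning with a constant violation.** The ratio in [14] is $O(\log^4n\log\log n)$, obtained from the trees of Harrelson, Hildrum and Rao [13]. Bansal et al. [3] consider min-max $k$-partitioning, which asks for $k$ equal parts with the largest boundary minimized. They obtain ratio $O_\epsilon(\sqrt{\log n\log k})$ with violation $2+\epsilon$. For clusters of volume $\Theta(B)$, boundary and conductance are proportional up to constants. We therefore treat [3] as the benchmark for the ratio.

For the same problem, Anand et al. [1] give the incomparable ratio $O(\log\mathrm{opt})$ with a constant violation. Here opt is the largest boundary in an optimal solution. For the sum of the boundaries, see Krauthgamer, Naor and Schwartz [15].

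**Partitioning with violation $1+\epsilon$.** For the sum of the boundaries, Andreev and Räcke [2] obtain ratio $O(\epsilon^{-2}\log^{1.5}n)$, and Feldmann and Foschini [8] obtain $O(\log n)$.

The closest work to ours is that of Räcke and Stotz [19]. They obtain $O(\log^{1.5}n\log\log n)$ for min-max $k$-partitioning with fixed $\epsilon$, and the loss comes from the tree of Räcke and Shah [17]. Hajiaghayi [12] recently improved the quality of efficiently computable trees to $O(\log n\sqrt{\log\log n})$. He also showed that the optimal worst-case quality is $\Theta(\log n)$.

### 1.3 Our results

Our main result is Theorem 3.1. Table 1 compares it with earlier work.

| Source | Objective (min-max) | Ratio | Volume | Clusters |
|---|---|---|---|---|
| [14] | conductance | $O(\log^4n\log\log n)$ | $O(B)$ | $O(K)$ |
| [3] | boundary | $O(\sqrt{\log n\log k})$ | $(2+\epsilon)B$ | $K$ |
| [19] | boundary | $O(\log^{1.5}n\log\log n)$ | $(1+\epsilon)B$ | $K$ |
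| [19] with [12] | boundary | $O(\log n\sqrt{\log\log n})$ | $(1+\epsilon)B$ | $K$ |
| **This paper** | either | $O(\sqrt{\log n\log k})$ | $(1+\epsilon)B$ | $K$ |

Table 1: Polynomial-time guarantees for fixed $\epsilon$. The earlier boundary results are stated for unit volumes and $K=k$.

For fixed $\epsilon$ our ratio equals that of [3], and the gain over [3] is in the constraints. Among the min-max algorithms with violation $1+\epsilon$, the ratio improves for every $k$. It is always $O(\log n)$, and it falls below the single-tree barrier when $k=n^{o(1)}$.

The parameter $\epsilon$ need not be fixed. For a small absolute constant $c>0$, we obtain violation $1+\log^{-c}n$ in polynomial time, with ratio
$$O\big(\sqrt{\log n}\,(\sqrt{\log k}+\log\log n)\log\log n\big).$$
Under the randomized Exponential Time Hypothesis, the constant $c$ cannot be made arbitrarily large (Section 2).

## 2 Comparing exact and nearly exact budgets

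Some violation is necessary even when the number of clusters is unrestricted. As in [2, 7], we reduce from 3-Partition. An instance consists of integers $a_1,\dots,a_{3q}\in(s/4,s/2)$ with sum $qs$. The task is to divide them into triples of sum $s$. This is NP-hard for $s\le\mathrm{poly}(q)$ [10], and we may assume $q\ge13$.

**Lemma 2.1** *Given such an instance and an integer $R\ge1$, one can construct an instance of MaxNonoverlapUnbound with $5q$ vertices and weights $O(Rqs)$ such that:*

1. *If the triples exist, then $\mathrm{OPT}\le1/(4R)$.*
2. *If some partition has conductances at most $1/4$ and volumes at most $(1+\frac1{13Rs})B$, then the triples exist.*

*Both statements remain true after adding any number of isolated edges of weight $B/2$.*

**Proof:** Let $W=4Rqs$ and $B=2W+2qs\le3W$. Create $q$ disjoint edges $y_iz_i$ of weight $W$, called anchors. For each $j$, create a vertex $x_j$ joined to every $y_i$ by an edge of weight $a_j$. An anchor has volume $2W+qs$, and $x_j$ has volume $qa_j$. An anchor together with a triple has volume $B$ and boundary at most $2qs$. This proves item 1.

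In item 2 all volumes are below $B+q<4W$. Hence no anchor or added edge is cut, and no cluster contains two of them. An added edge has no room for any $x_j$. A cluster consisting only of vertices $x_j$ has conductance 1, so every $x_j$ joins an anchor. The numbers joining one anchor sum to less than $s+1$, and therefore every such sum equals $s$. ∎

Taking $R=\lceil(5q)^a\rceil$ shows that, without violation, ratio $n^a$ is NP-hard for every constant $a$.

Next fix $a$, and suppose that for every $c$ ratio $\log^an$ and violation $1+\log^{-c}n$ are attainable in polynomial time. For $c>a$, pad the instance until $\log^{c-a}n\ge26s$, and take $R=\lceil\log^an\rceil$. This solves 3-Partition in time $2^{O(s^{1/(c-a)})}\mathrm{poly}(q)$. For large $c$ it contradicts the Exponential Time Hypothesis, in its randomized form if the algorithm is randomized.

## 3 The non-overlapping *min-max* conductance clustering

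**Theorem 3.1** *Consider a feasible instance as in Section 1.1, with polynomially bounded integer weights, and let $\epsilon\in(0,1/2]$. There is a randomized algorithm with running time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$ that, with high probability, partitions $V$ into at most $K$ clusters $S$ satisfying*
$$\mu(S)\le(1+\epsilon)B,\qquad \phi(S)\le O\Big(\sqrt{\log n}\,\big(\sqrt{\log k}+\log\tfrac1\epsilon\big)\log\tfrac1\epsilon\Big)\cdot\mathrm{OPT}.$$

**Outline of our approach.** A full tree decomposition pays for every scale of volume. We treat three ranges of scales differently.

- Above $B$, a single partition into *pieces* suffices.
- From $B$ down to about $\epsilon^2B$, we build a hierarchy of depth $O(\log(1/\epsilon))$. It has so few internal nodes per piece that we can guess how the optimum groups them.
- Below that scale, every set is small enough to move between clusters. Exact minimum cuts then determine the price of moving volume.

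This yields a short list of candidate partitions for each piece. One choice of candidates can be reassembled into clusters with almost the volumes of the optimal ones. A dynamic program finds such a choice.

**Details of the approach.** We assume that $1/\epsilon$ is an integer of size at least 40, and prove the theorem with violation $1+9\epsilon$. Rescaling $\epsilon$ gives the statement.

Merging disjoint clusters does not increase the largest $\phi$. Start from an optimal solution, and merge two clusters as long as both have volume at most $B/2$. If a cluster of volume below $\epsilon B$ remains, merge it with any other.

Call the result the *reference clustering* $S_1,\dots,S_K$. From now on $K$ denotes its number of clusters, which does not exceed the count budget. With $v_i=\mu(S_i)$ and a suitable numbering,
$$\epsilon B\le v_i\le(1+\epsilon)B,\qquad v_i>B/2\ \text{ for } i<K,\qquad \max\{2,k/2\}\le K\le2k+1.$$
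Put $b_i=\min\{v_i,B/2\}$, so that $\epsilon B\le b_i\le v_i\le4b_i$.

We guess $K$, $b_K$ and a power of two $\tau\in[\mathrm{OPT},2\,\mathrm{OPT}]$. If $\mathrm{OPT}=0$, we instead take $\tau>0$ so small that the final bound on $\phi$ is below $1/(2B)$. Integrality then forces all boundaries to vanish. Let $C=\tau B$. Then
$$\partial(S_i)\le\tau v_i\le2C,\qquad \sum_i\tau v_i\le2KC.$$
The algorithm tries all guesses and returns the best valid output.

We use one approximation algorithm as a subroutine.

**Theorem 3.2 (Bansal et al. [3, Theorem 2.1(I)])** *Let $\theta,\eta$ be non-negative vertex weights on a graph with at most $n$ vertices. Let $R\ge2$ and $s>0$, and suppose the total $\theta$-weight is at most $Rs$. Call a set $T$ eligible if $\theta(T)\le s$ and $\eta(T)>0$. If an eligible set exists, then in randomized polynomial time one can find $X$ with $\theta(X)\le3s/2$, $\eta(X)>0$ and*
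$$\frac{\partial(X)}{\eta(X)}\le\alpha(R)\,\frac{\partial(T)}{\eta(T)}\quad\text{for every eligible }T,$$
*where $1\le\alpha(R)=O(\sqrt{\log n\log R})$.*

To obtain this form from [3], add an isolated vertex that brings the total $\theta$-weight to $Rs$. By repetition we may assume that all calls succeed. Set
$$\alpha=\alpha(K/\epsilon),\quad\beta=\alpha(2),\quad\sigma=\epsilon^2/24,\quad h=\lceil\log_2(4/\sigma)\rceil,\quad\Gamma=1+2\alpha+6\beta h.$$

**Pieces and hubs.** Given a partition of a set $A$, the *crossing weight* $\nu(u)$ of $u\in A$ is the weight of the edges from $u$ to other parts. To *carve* a set $X\subseteq A$, remove it from the existing parts and make it a new part.

Carving changes the total crossing weight by at most $2\partial_A(X)-\nu(X)$. So if we carve only sets with $\nu(X)>2\partial_A(X)$, the process ends after polynomially many steps. This local search goes back to the construction of congestion trees [16, 13, 18].

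**Lemma 3.3** *The following can be computed in polynomial time.*

1. *A partition of $V$ into at most $2K$ pieces of volume at most $4B$, whose crossing weight $\nu_0$ satisfies $\nu_0(S)\le2\alpha\,\partial(S)$ whenever $\mu(S)\le2B$.*
2. *For any $A\subseteq V$, a partition of $A$ into singletons and sets of volume at most $\mu(A)/2$, whose crossing weight $\nu_A$ satisfies $\min\{\nu_A(T),\nu_A(A\setminus T)\}\le6\beta\,\partial_A(T)$ for all $T\subseteq A$.*

**Proof:** Both procedures start from singletons, and both stop if the current crossing weight $\nu$ vanishes.

For item 1, apply Theorem 3.2 with $\theta=\mu$, $s=2B$ and $\eta=\nu$. Carve the output $X$ if $\nu(X)>2\partial(X)$, and repeat. When this test fails, the claimed inequality holds. Now merge two parts as long as both have volume at most $2B$. This only lowers $\nu$, and it leaves at most $k/2+1\le2K$ parts.

For item 2, apply the theorem in $G[A]$ with $\theta=\eta=\nu$ and $s=\nu(A)/2$. Since $\nu(X)\le\frac34\nu(A)$, both $X$ and $A\setminus X$ have crossing weight at least $\nu(X)/3$. If $\nu(X)>6\partial_A(X)$, carve whichever of the two has smaller volume, and repeat. Otherwise the inequality holds. ∎

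Starting from each piece, apply item 2 recursively to every non-singleton set of volume greater than $\sigma B$. The sets that get split are *hubs*, and the final sets are *leaves*. Hubs occupy at most $h$ levels, so a piece contains at most $4h/\sigma$ of them.

Extend each $\nu_A$ by zero outside $A$, and from now on let $\nu=\nu_0+\sum_A\nu_A$. Thus $\nu(u)$ is the weight of the edges from $u$ to other leaves.

**Cores and cells.** Cluster $i$ *owns* a hub $A$ if $\nu_A(S_i)>\nu_A(A)/2$. A *pattern* for a piece $P$ is a family of disjoint non-empty groups of its hubs. The *correct* pattern groups the owned hubs by owner. There are $2^{\mathrm{poly}(1/\epsilon)}$ patterns, and we process all of them, separately for each piece.

For a group $\mathcal H$, let $\nu_{\mathcal H}=\sum_{A\in\mathcal H}\nu_A$. Its *core* is a set $X\subseteq P$ minimizing
$$g_{\mathcal H}(X)=\partial_P(X)+\nu_{\mathcal H}(P\setminus X)+(\nu-\nu_{\mathcal H})(X)+\Gamma\tau\mu(X).$$
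This is a minimum cut problem, similar to the isolating cuts of [5].

The cores of one pattern are disjoint. Indeed, suppose two cores meet, and delete their intersection from both. By posimodularity and $\nu_{\mathcal H}+\nu_{\mathcal H'}\le\nu$, the sum of their two objective values strictly decreases, a contradiction.

Divide each leaf into its intersections with the cores and its part outside all cores. The resulting sets are *cells*. A cell outside all cores is *free*.

For the correct patterns, let $X_{i,P}$ be the core of the hubs of $P$ owned by $i$. If there are no such hubs, take $X_{i,P}=\emptyset$, which minimizes $g_\emptyset$. Define
$$X_i=\bigcup_PX_{i,P},\qquad Y_i=S_i\,\triangle\,X_i,\qquad\Delta_i=\sum_{\text{cells }D}\partial(D\cap Y_i).$$
The quantity $\Delta_i$ is the cost of correcting $X_i$ to $S_i$ one cell at a time.

**Lemma 3.4** *For the correct patterns and every $i$,*
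$$\sum_P\partial(X_{i,P})\le2\Gamma\tau v_i,\qquad\mu(Y_i)\le3v_i,\qquad\Delta_i\le16\Gamma\tau v_i.$$

**Proof:** Let $g_P$ be the function minimized by $X_{i,P}$. A hub $A$ of $P$ contributes $\min\{\nu_A(S_i),\nu_A(A\setminus S_i)\}$ to $g_P(S_i\cap P)$. Hubs on one level are disjoint, so Lemma 3.3 gives
$$\sum_Pg_P(X_{i,P})\le\sum_Pg_P(S_i\cap P)\le\Gamma\partial(S_i)+\Gamma\tau v_i\le2\Gamma\tau v_i.\tag{1}$$
For $X\subseteq P$ we have $\partial(X)=\partial_P(X)+\nu_0(X)$, and hence $g_P(X)\ge\partial(X)+\Gamma\tau\mu(X)$. This proves the first two bounds.

For the third, fix $P$. Write $g=g_{\mathcal H}=g_P$, $T=S_i\cap P$, $X=X_{i,P}$ and $Y=T\triangle X$. The cells of $P$ contribute to $\Delta_i$ the weight of the oriented edges $(u,u')$ with $u\in Y$ for which $u'$ lies outside $Y$ or in another cell. These edges are of three kinds.

- *The ends lie in different leaves.* These contribute at most $\nu(Y)\le g(T)+g(X)\le2g(T)$.
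- *The ends lie in one leaf, and $T$ or $X$ separates them.* These contribute at most $2\partial_P(T)+2\partial_P(X)\le4g(T)$.
- *All remaining edges.* Both ends lie in $Y$, in different cells of one leaf. Hence both lie in $T\setminus X$, and some other core $X'$ separates them.

Let $\mathcal H'$ be the group of such a core $X'$. Since $g_{\mathcal H'}(X')\le g_{\mathcal H'}(X'\setminus T)$,
$$w(X'\cap T,P\setminus X')\le w(X'\cap T,X'\setminus T)+\nu_{\mathcal H'}(X'\cap T).$$
Summed over the other cores, the right side is at most $\partial_P(T)+(\nu-\nu_{\mathcal H})(T)\le g(T)$. So the third kind contributes at most $2g(T)$. The total is at most $8g(T)$, and (1) completes the proof. ∎

A free cell may still have too large a boundary to fit into any cluster. We split such cells by local search, combined with the uncrossing step used in [20] and in [14, Lemma 2.2].

**Lemma 3.5** *Each free cell can be subdivided in polynomial time so that, for the correct patterns, every resulting free cell has boundary at most $100\Gamma C$, and $\Delta_i\le21\Gamma\tau v_i$ for all $i$.*

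**Proof:** Fix a free cell $U$. Put $\omega(u)=w(\{u\},V\setminus U)$ for $u\in U$, and let $M=32\Gamma C$. For the correct patterns, Lemma 3.4 gives $\omega(U\cap S_i)\le M$. We may therefore discard the pattern if $\omega(U)>KM$. Call $X\subseteq U$ *good* if $\omega(X)\le3M$ and $\partial_U(X)\le6\alpha C$.

We maintain a partition of $U$ into singletons and good sets, starting from singletons. Let $\nu'$ be its crossing weight. For each positive integer $H\in[\frac\epsilon K\nu'(U),\nu'(U)]$, apply Theorem 3.2 in $G[U]$ with
$$\theta=\omega/M+\nu'/H,\qquad s=2,\qquad\eta=\nu'.$$
The total $\theta$-weight is at most $2K/\epsilon$, so the ratio is $\alpha$. If no output $X$ is good and satisfies $\nu'(X)>2\partial_U(X)$, stop.

Otherwise take such an $X$. While some part $F$ has $\partial_U(F\setminus X)>\partial_U(F)$, replace $X$ by $X\setminus F$. By posimodularity this lowers $\partial_U(X)$. It also lowers $\partial_U(X)+\sum_F\partial_U(F\setminus X)$, which is the total crossing weight after carving. Now carve $X$. The set $X$ is still good, the good parts stay good, and the total crossing weight drops. Repeat.

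We claim that at termination each set $T=U\cap S_i$ satisfies
$$\nu'(T)\le2\alpha\,\partial_U(S_i)+\tfrac\epsilon K\,\nu'(U).\tag{2}$$
Otherwise $H=\nu'(T)$ is tried, and $T$ is eligible for that call. Its output has $\omega(X)\le3M$, $\nu'(X)\le3H$ and $\partial_U(X)\le\alpha\,\partial_U(T)\nu'(X)/H$. The last quantity is at most $6\alpha C$ and less than $\nu'(X)/2$. So the process would not have stopped.

Summing (2) over $i$ gives $\nu'(U)\le4\alpha\sum_i\partial_U(S_i)$. Hence $\sum_U\nu'(U)\le8\alpha KC$, where $U$ ranges over the free cells of all pieces. By (2) again, the subdivision increases $\Delta_i$ by at most
$$\sum_U\nu'(U\cap S_i)\le2\alpha\tau v_i+8\alpha\epsilon C\le5\Gamma\tau v_i.$$

A good set has boundary at most $3M+6\alpha C\le100\Gamma C$. A free singleton in $S_i$ has boundary at most $\Delta_i\le42\Gamma C$. ∎

From now on "cell" refers to the subdivided cells. We discard any pattern that has a free cell of boundary above $100\Gamma C$.

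**Pricing the volume of a cell.** A cell is *light* if its volume is at most $\sigma B$. Every other cell is a single vertex, which we call *heavy*.

We do not know the sets $D\cap Y_i$. The next lemma lets us move equal amounts of volume in their place, at comparable cost. It uses a chain of parametric minimizers, as in the theory of submodular functions [9]. Let
$$L=\lceil\log_2(100/\epsilon)\rceil,\qquad\lambda_\ell=2^\ell\,\Gamma\tau.$$

**Lemma 3.6** *A light cell $D$ can be partitioned in polynomial time into a* residue *$D^*$ and several* slices*, each slice having a class in $\{0,\dots,L\}$, as follows. Put $p(u)=\lambda_a\mu(u)$ for $u$ in a slice of class $a$, and $p(u)=\lambda_{L+1}\mu(u)$ for $u\in D^*$. Then:*

1. *$p(T)\le2\partial(T)+\lambda_0\mu(T)$ for every $T\subseteq D$.*
2. *$\partial(I)\le2(L+1)\,p(I)$ for every slice $I$.*
3. *$\lambda_L\mu(D^*)\le\partial(D^*)\le2\partial(D)$.*

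**Proof:** Let $Z_{L+1}=D$ and $Z_{-1}=\emptyset$. For $\ell=L,\dots,0$, use a minimum cut to find $Z_\ell\subseteq Z_{\ell+1}$ minimizing $\partial(Z)-\lambda_\ell\mu(Z)$. Let $W_\ell=Z_\ell\setminus Z_{\ell-1}$ and $D^*=W_{L+1}$.

Fix $T\subseteq D$ and put $T_\ell=T\cap Z_\ell$. The choice of $Z_\ell$ and submodularity give
$$\lambda_\ell\,\mu(T\cap W_{\ell+1})\le\partial(Z_\ell\cup T_{\ell+1})-\partial(Z_\ell)\le\partial(T_{\ell+1})-\partial(T_\ell).$$
These inequalities telescope to
$$\sum_{\ell=0}^L\lambda_\ell\,\mu(T\cap W_{\ell+1})\le\partial(T).\tag{3}$$

Put $m_\ell=\lambda_\ell\mu(W_\ell)$. Comparing $Z_\ell$ with $Z_{\ell-1}$ gives $\partial(Z_\ell)\le\partial(Z_{\ell-1})+m_\ell$. Hence $\partial(Z_\ell)\le m_0+\dots+m_\ell$ for $\ell\le L$.

Call $a\in\{0,\dots,L\}$ a *record* if $m_a>m_\ell$ for all $\ell<a$. In particular, 0 is a record. The slice of class $a$ is $I=W_a\cup\dots\cup W_b$, where $b+1$ is the next record, or $b=L$ if there is none. Since $m_a=\max_{\ell\le b}m_\ell$,
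$$\partial(I)\le\partial(Z_b)+\partial(Z_{a-1})\le2(L+1)m_a\le2(L+1)p(I).$$
This is item 2. Item 1 follows from (3), because $p(u)\le\lambda_\ell\mu(u)$ on $W_\ell$.

The lower bound in item 3 is (3) with $T=D^*$. Comparing $Z_L$ with $D$ shows $\partial(Z_L)\le\partial(D)$, which gives the upper bound. ∎

**Candidates.** Fix a piece and a pattern. Repeatedly merge two slices if they have the same class, both have volume at most $\sigma B$, and they lie in the same core or are both free. The resulting *bundles* have volume at most $2\sigma B$ and still satisfy item 2 of Lemma 3.6. The *items* are the bundles and the heavy vertices. The piece has $\mathrm{poly}(1/\epsilon)$ items.

A *candidate* consists of a pattern and a set of items that are *released* from their cores. Its *blocks* are the free items, the released items, and what remains of each core. Its *scraps* are the residues of the free light cells. Blocks and scraps together partition the piece.

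Each piece has $2^{\mathrm{poly}(1/\epsilon)}$ candidates. Each candidate has at most $N$ blocks, for some integer $N=\mathrm{poly}(1/\epsilon)$. Every scrap has boundary at most $200\Gamma C$.

**Lemma 3.7** *Let $Q=c_0L\Gamma$ for a sufficiently large absolute constant $c_0$. One can choose a candidate for each piece, and assign all chosen blocks to $K$ bins, so that:*

1. *The volume of bin $i$ lies between $(1-\epsilon)v_i$ and $(1+\epsilon)v_i$.*
2. *The boundaries of the blocks in bin $i$ sum to at most $Q\tau v_i$.*
3. *The boundaries of all scraps sum to at most $84\Gamma CK$.*

**Proof:** Use the correct patterns. Every free cell satisfies $\partial(D)\le\sum_i\partial(D\cap Y_i)$. So the scraps have total boundary at most $2\sum_i\Delta_i\le84\Gamma CK$.

Set $p=0$ on heavy vertices. Lemmas 3.4–3.6 give
$$p(Y_i)\le2\Delta_i+\lambda_0\mu(Y_i)\le45\Gamma\tau v_i.\tag{4}$$
Let $V^*$ be the union of all residues. By (4), $\mu(Y_i\cap V^*)\le45v_i/2^{L+1}\le\epsilon v_i/4$.

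For a fractional assignment $x$ of items to bins, define the linear forms
$$\mathrm{load}_i(x)=\sum_I\mu(I)x_{I,i},\qquad
\mathrm{cost}_i(x)=\sum_{I\not\subseteq X_i}\partial(I)x_{I,i}+\sum_{I\subseteq X_i}\partial(I)\sum_{j\ne i}x_{I,j}.$$
Start from $x^0_{I,i}=\mu(I\cap S_i)/\mu(I)$, which is integral on heavy vertices. Then $\mathrm{load}_i(x^0)=v_i-\mu(S_i\cap V^*)$. Every item is inside $X_i$ or disjoint from it, and $p/\mu$ is constant on each bundle. Therefore
$$\mathrm{cost}_i(x^0)=\sum_I\partial(I)\frac{\mu(I\cap Y_i)}{\mu(I)}\le2(L+1)p(Y_i)+\Delta_i=O(L\Gamma\tau v_i).$$

We round $x^0$ by the method of Beck and Fiala [4]. A bundle has boundary at most
$$\kappa=4(L+1)\lambda_L\sigma B=O(L\Gamma\tau\epsilon B).$$
Divide the load forms by $2\sigma B$ and the cost forms by $\kappa$. Each fractional variable then occurs in at most three forms, with coefficients in $[0,1]$.

Suppose $f>0$ variables are fractional. Call a form *active* if its coefficients on these variables sum to more than 6. Fewer than $f/2$ forms are active, and at most $f/2$ of the equations $\sum_ix_{I,i}=1$ contain a fractional variable. So we can move the fractional variables, preserving these equations and the active forms, until one variable becomes integral.

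Repeat until $x$ is integral. A scaled form changes by at most 6 after it ceases to be active. Thus $\mathrm{load}_i$ changes by at most $12\sigma B\le\epsilon v_i/2$, and $\mathrm{cost}_i$ by at most $6\kappa=O(L\Gamma\tau v_i)$.

Release the items of $X_i$ that are assigned to other bins. Give bin $i$ the remainders of its cores and the outside items assigned to it. Its volume is $\mathrm{load}_i(x)+\mu(X_i\cap V^*)$, which differs from $v_i$ by at most $\epsilon v_i/2+\mu(Y_i\cap V^*)\le\epsilon v_i$. The boundaries of its blocks sum to at most $\sum_P\partial(X_{i,P})+\mathrm{cost}_i(x)=O(L\Gamma\tau v_i)$. ∎

**The dynamic program.** It remains to find suitable candidates. A direct table of block counts would have size $n^{\mathrm{poly}(1/\epsilon)}$. We reduce it with a proximity argument in the style of Eisenbrand and Weismantel [6], adapted to two side constraints with large coefficients.

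We use the Steinitz lemma [11]. It states that vectors in $\mathbb R^r$ of norm at most $\rho$ that sum to zero can be ordered so that every partial sum has norm at most $r\rho$. All norms below are maximum norms.

**Lemma 3.8** *Suppose we are given several lists of options. Each option has a vector in $\mathbb Z^r$ of norm at most an integer $d\ge1$, and a non-negative integer cost and gain, written in unary. We are also given $c^*,s^*\ge0$. Suppose some selection of one option per list has vector sum zero, cost at most $c^*$, and gain at least $s^*$.*

*Then a selection with vector sum zero, cost at most $2c^*$, and gain at least $s^*/4$ can be found in time $(2rd)^{O(r^2)}$ times a polynomial in the input size.*

**Proof:** Call the promised selection the *target*. Put $\rho=2(r+1)d$ and $z=(2(r+1)\rho+1)^r$. The *capped gain* of an option is the minimum of its gain and $s^*/(8z)$.

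Solve the linear relaxation that maximizes the capped gain, subject to vector sum zero and cost at most $c^*$. In a basic optimal solution at most $r+1$ lists are fractional. From each list take the cheapest option in the support. This *base* selection has cost at most $c^*$, and its vector sum has norm at most $\rho$.

For each list, consider the target vector minus the base vector. Each of these differences has norm at most $\rho$, and so does their sum. Append the negative of the sum, apply the Steinitz lemma, and delete the appended vector. All partial sums now have norm at most $(r+1)\rho$.

If there are more than $z$ lists, two of the first $z+1$ partial sums coincide. This gives a non-empty set of at most $z$ lists whose differences sum to zero. Remove it and repeat. The lists are thereby partitioned into zero-sum sets and one last set $J$, all of size at most $z$.

Switch from the base to the target on $J$ and on any collection of zero-sum sets. The result has vector sum zero. Its cost is at most $2c^*$, since costs are non-negative. We choose the collection as follows.

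- *The target has capped gain at least $s^*/2$.* Switch on $J$ only. The gain is at least $s^*/2-(r+1+z)s^*/(8z)\ge s^*/4$.
- *The target has capped gain below $s^*/2$.* Then fewer than $4z$ of its options exceed the cap, and their gains sum to at least $s^*/2$. Switch also on the sets that contain them.

So some selection with the required properties differs from the base in at most $5z^2$ lists.

To find one, process the lists in order. Store every reachable triple of cost, gain, and accumulated vector difference from the base. Keep only differences of norm at most $10dz^2$. There are $(20dz^2+1)^r=(2rd)^{O(r^2)}$ such vectors. ∎

**Proof of Theorem 3.1:** Discard candidates that have a block of boundary above $2QC$. Let $\gamma=\epsilon^2/N$. A block is *big* if its volume is at least $\gamma B$ or its boundary is at least $\gamma QC$. Other blocks are *crumbs*. A crumb $I$ is *cheap* if $\phi(I)\le4Q\tau$.

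Round the volume of each big block up to a multiple of $\epsilon^2\gamma B$, and its boundary up to a multiple of $\epsilon^2\gamma QC$. The rounded pair is its *type*. There are $\mathrm{poly}(1/\epsilon)$ types.

A *plan* for bin $i$ is a multiset of at most $4/\gamma$ types, with total volume at most $(1+3\epsilon)B$ and total boundary at most $5Q\tau b_i$. The plan is *thin* if its total volume is below $b_i/2$.

*A good selection exists.* Each bin in Lemma 3.7 has volume at most $(1+\epsilon)^2B\le2B$ and boundary sum at most $2QC$. So it contains at most $4/\gamma$ big blocks. Rounding adds at most $4\epsilon^2B$ to their volume and $4\epsilon^2QC$ to their boundary. Hence their types form a plan.

The crumbs of bin $i$ that are not cheap have total volume at most $v_i/4$. If its plan is thin, its cheap crumbs therefore have volume at least
$$(1-\epsilon)v_i-v_i/4-b_i/2\ge b_i/5.$$

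We guess which bins have thin plans. The first $K-1$ bins all have $b_i=B/2$, so up to symmetry there are $2K$ possibilities. Apply Lemma 3.8 to the following lists.

- For a piece, the options are its candidates. The vector counts the big blocks of each type. The cost is the total boundary of the scraps, and the gain is the volume of the cheap crumbs.
- For a bin, the options are its plans that agree with the guess. The vector is the negative of the type counts. Cost and gain are zero.

The hypothesis holds with $c^*=84\Gamma CK$ and $s^*=\sum_{i\text{ thin}}b_i/5$. Both $r$ and $d$ are $\mathrm{poly}(1/\epsilon)$. We build the clusters from the returned selection in three steps.

*Big blocks.* The vector sum is zero, so the big blocks can be distributed according to the plans. A bin that is not thin receives volume at least $b_i/2-4\epsilon^2B\ge b_i/4$.

*Thin bins.* The cheap crumbs have total volume at least $\sum_{i\text{ thin}}b_i/20$. Each has volume below $\gamma B\le b_i/40$. Greedily give every thin bin cheap crumbs of total volume between $b_i/40$ and $b_i/20$. Now every bin has volume between $b_i/40$ and $(1+3\epsilon)B$, and boundary at most $6Q\tau b_i$.

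*Everything else.* We use only the first $K-1\ge K/2$ bins. At most $2KN$ crumbs remain, so each of these bins takes at most $4N$ of them. This adds at most $4\epsilon^2B$ volume and $4\epsilon^2QC$ boundary.

The scraps have total boundary at most $168\Gamma CK$, and each has boundary at most $200\Gamma C$. Give each in turn to the bin with the least scrap boundary so far. A bin receives scrap boundary at most $536\Gamma C$. By item 3 of Lemma 3.6, its scraps have volume at most $536\Gamma C/\lambda_L\le5.4\epsilon B$.

The bins now partition $V$, and each has volume at most $(1+9\epsilon)B$. Since $C=2\tau b_i$ for $i<K$, every bin $i$ has boundary $O(Q\tau b_i)$. Its volume is at least $b_i/40$, so its value of $\phi$ is $O(Q\tau)$. Finally,
$$Q=O\Big(\log\tfrac1\epsilon\,\big(\sqrt{\log n\log(k/\epsilon)}+\sqrt{\log n}\,\log\tfrac1\epsilon\big)\Big),$$
which is the stated ratio. Every step takes time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$. ∎

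## 4 Other partitioning problems

The proof allows arbitrary volumes. Taking $\mu\equiv1$ gives the sparsity variant mentioned in [14], and also the following.

**Corollary 4.1** *Let $k\ge2$ divide $n$, let the edge weights be polynomially bounded integers, and let $\epsilon\in(0,1/2]$. Min-max $k$-partitioning has a randomized $O(\sqrt{\log n\log k}\,\log^2(1/\epsilon))$-approximation with at most $k$ parts, each of size at most $(1+\epsilon)n/k$. The running time is $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(n)$.*

**Proof:** Take $B=n/k$ and $K=k$. All parts of a feasible partition have size exactly $B$, so the optimal largest boundary is $B\cdot\mathrm{OPT}$. A cluster $S$ returned by Theorem 3.1 has boundary at most $2B\phi(S)$. ∎

**Remark 1** *Theorem 3.2 is applied only to induced subgraphs of $G$, possibly with one added isolated vertex. Any algorithm with ratio $\alpha_0$ for these calls gives ratio $O(\alpha_0\log^2(1/\epsilon))$ in Theorem 3.1. For graphs excluding a fixed minor, [3, Section 2.3] gives $\alpha_0=O(1)$.*

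## 5 Conclusion

Min-max conductance clustering can be approximated with no extra clusters and an arbitrarily small violation of the volume budget. For fixed $\epsilon$, the ratio is the one previously known for min-max partitioning with a violation above 2. We do not know whether the factor $\log^2(1/\epsilon)$ can be removed. Our local searches and dynamic program use polynomially bounded weights, and we have not treated weights given in binary.
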